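# Optimal Interpolation for Randomized Smoothing: A Sharp Lipschitz Extension Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An input-dependent smoothing scheme is certifiably robust when its smoothing measure is Lipschitz in total variation. Such a scheme is optimized at $N$ data points and then interpolated, and interpolation can increase its Lipschitz constant. We prove that the best possible increase, in the worst case over data and attack norms, is $\Theta(\sqrt{\log N/\log\log N})$, and we find the exact order for every $\ell_p$-norm. The worst-case order is attained by the median of three randomly perturbed nearest neighbors. The same bounds hold for maps into $L_1$ and into Hilbert space. This improves the 1984 extension theorems of Johnson and Lindenstrauss and of Marcus and Pisier to their optimal form. It also shows that the optimal quality of vertex cut sparsifiers on $k$ terminals is $\Theta(\sqrt{\log k/\log\log k})$.

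## 1. Introduction

Randomized smoothing defends a classifier against adversarial inputs by averaging its predictions over noise (Cohen et al., 2019). A single noise distribution rarely suits every input, but a distribution that changes too quickly with the input invalidates the certificate (Súkeník et al., 2022). Anderson et al. (2022) therefore pose optimal smoothing as an optimization over measure-valued maps that are Lipschitz in total variation. They solve for measures at finitely many data points and join them by the method of Shepard (1968). Their certificate assumes that the resulting map is feasible on the whole input space. This leaves open how much of a certificate computed on the data can survive interpolation.

This is a Lipschitz extension problem. Write $m=\log N/\log\log N$. Lee & Naor (2005) extend maps from $N$ points of any metric space into any Banach space with loss $O(m)$. To our knowledge, this is the best published general bound for measures, or for $L_1$, where the known lower bound is $\Omega(\sqrt m)$ (Makarychev & Makarychev, 2016).

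For Hilbert-valued maps, Johnson & Lindenstrauss (1984) introduced their dimension reduction lemma to prove the upper bound $O(\sqrt{\log N})$, and gave the lower bound $\Omega(\sqrt m)$. On $\ell_p$ with $1<p<2$, the known bounds are $\Omega(m^{1/p-1/2})$ and $O_p((\log N)^{1/p-1/2})$, the latter due to Marcus & Pisier (1984). Naor & Rabani (2017) give further history.

We close all of these gaps by improving the upper bounds. The proofs build on several earlier ideas:

- Averaging over about $\log\log N$ scales comes from Fakcharoenphol et al. (2003) and Lee & Naor (2005).
- Recovering a vector from its Gaussian projections appears in Mendel (2019), and random Hilbertian metrics on $\ell_p$ appear in Marcus & Pisier (1984).
- We recall the use of the cubic $3a^2-2a^3$ on cut coordinates from a preprint of OpenAI (2026), which answers the question of Ball (1992) on extending maps from $\ell_2$ to $\ell_1$. That preprint is cited from memory, and no proof here depends on it. We do not claim this device, or the bound in Proposition 3, as new.

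The main new ingredient is a pair of randomly perturbed kernel estimators whose slopes are controlled by a fractional power of a local entropy increment. These increments telescope across bandwidths.

### 1.1. Preliminaries

The attack norm on $\mathbb R^d$ is $\|\cdot\|$, and Hilbert norms are written $|\cdot|$. The set $X\subseteq\mathbb R^d$ is compact with positive Lebesgue measure, and $\mathcal P(X)$ is the set of probability measures on $X$ under $\|\cdot\|_{\rm TV}$. A *target* $Y$ is $\mathcal P(X)$, an infinite-dimensional $L_1$ space (such as $\ell_1$), or an infinite-dimensional Hilbert space.

We assume $N\ge16$. The letters $C$ and $C_p$ denote constants that are universal or depend only on $p$, respectively. We write $\asymp$ for equality up to constant factors.

The *slope* of a map $F$ is
$$|\nabla F|(x)=\limsup_{x'\to x}\frac{\|F(x')-F(x)\|_Y}{\|x'-x\|}.$$
A continuous upper bound on the slope can be integrated along segments. In particular, a continuous map on $\mathbb R^d$ with slope at most $A$ outside a finite set is $A$-Lipschitz.

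The appendices contain the proofs.

## 2. Problem Formulation

### 2.1. Conventional Interpolation

Let $g$ be a soft classifier with values in the probability simplex and $L$-Lipschitz components, where $L>0$. A map $\mu\colon\mathbb R^d\to\mathcal P(X)$ defines the smoothed classifier $g^\mu(x)=E_{\epsilon\sim\mu(x)}g(x+\epsilon)$. Let $r^\mu(x,y)$ be the distance from $x$ to the inputs that $g^\mu$ does not assign to class $y$. Anderson et al. (2022, Proposition 2) show that
$$r^\mu(x,y)\ge\frac{g_y^\mu(x)-1/2}{L+K}\qquad\text{whenever }\operatorname{Lip}(\mu)\le K.\tag{1}$$

Given data $(x_1,y_1),\dots,(x_N,y_N)$, let $\hat p(K)$ be the supremum, over $K$-Lipschitz $\mu$, of the empirical mean of this bound. Keeping only the constraints between data points gives the convex program
$$\hat q(K)=\sup\left\{\frac1N\sum_{j=1}^N\frac{E_{\epsilon\sim\mu_j}g_{y_j}(x_j+\epsilon)-1/2}{L+K}:\ \mu_j\in\mathcal P(X),\ \|\mu_i-\mu_j\|_{\rm TV}\le K\|x_i-x_j\|\right\}.\tag{2}$$
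A solution must be extended to $\mathbb R^d$ before (1) applies.

Shepard's method mixes the $\mu_j$ with weights proportional to $\|x-x_j\|^{-\alpha}$. It can lose a large factor even on the line. Place one measure at $0$ and a second at $N-1$ points tending to $1$. In the limit, the weight $w$ of the second measure satisfies
$$w'(x)=\frac{\alpha\, w(x)(1-w(x))}{x(1-x)}.$$
Where $w=1/2$, this is at least $\frac\alpha4(N-1)^{1/\alpha}$. The loss is thus $\Omega(\sqrt N)$ for $\alpha=2$, and $\Omega(\log N)$ for every exponent.

### 2.2. Optimal Interpolation

The *interpolation loss* $e_N(\|\cdot\|,Y)$ is the infimum of all $e$ with the following property: every $K$-Lipschitz map from at most $N$ points of $\mathbb R^d$ into $Y$ has an $eK$-Lipschitz extension to $\mathbb R^d$. Let $e_N(p,Y)$ be its supremum over $d$ for the $\ell_p$-norm. Hilbert targets arise in smoothing when one interpolates the mean of a Gaussian rather than a whole measure.

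**Theorem 1.** *For every target $Y$ and every norm on $\mathbb R^d$,*
$$e_N(\|\cdot\|,Y)\le C\sqrt{\min\left\{d,\frac{\log N}{\log\log N}\right\}}.$$
*For the $\ell_1$-norm, this is sharp up to a universal constant for all $d$ and $N$. The bound $C\sqrt{\log N/\log\log N}$ remains valid when $\mathbb R^d$ is replaced by any metric space.*

**Theorem 2.** *For every target $Y$, with $m=\log N/\log\log N$,*
$$e_N(p,Y)\asymp\begin{cases}m^{1/p-1/2},&1\le p\le2,\\[2pt] \sqrt{\min\{p,m\}},&2\le p\le\infty.\end{cases}$$
*The upper constant depends on $p$ when $1<p<2$. All other constants are universal.*

## 3. Upper-Bounding the Interpolation Loss

Fix distinct points $x_j$, at most $N$ in number, and values $f_j$ in a Hilbert or $L_1$ space $Y$. After rescaling, assume that $\|f_i-f_j\|_Y\le\|x_i-x_j\|$. Put
$$\rho_j(x)=\|x-x_j\|,\qquad\rho(x)=\min_j\rho_j(x),$$
and let $o=o(x)$ be an index attaining the minimum. Then $\|x_j-x_o\|\le2\rho_j(x)$ for all $j$.

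### 3.1. From Measures to Vectors

Measures $\mu_j$ can be identified with their densities in $L_1(\sum_j\mu_j)$. Our interpolants will be nonnegative, so only their total mass needs correcting.

**Lemma 1.** *The map*
$$\mathcal R(\nu)=\frac{\nu}{\max\{1,\nu(X)\}}+(1-\nu(X))_+\,\mu_1$$
*is a $2$-Lipschitz retraction of the finite positive measures onto $\mathcal P(X)$.*

The next lemma lets us treat the two linear targets together. Set $\kappa=1$ for Hilbert space and $\kappa=2$ for $L_1$.

**Lemma 2.** *There are vectors $v_j$ in a finite-dimensional Euclidean space, with convex hull $V$, and a map $T\colon V\to Y$ such that $|v_i-v_j|^\kappa=\|f_i-f_j\|_Y$ and*
$$|\nabla T|(c)\le6|c-v_j|^{\kappa-1},\qquad\|T(c)-f_j\|_Y\le3|c-v_j|^\kappa\tag{3}$$
*for all $c\in V$ and all $j$. In the $L_1$ case, $T(\sum_j\pi_jv_j)$ is the expected pointwise median of three of the $f_j$, drawn independently according to $\pi$.*

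### 3.2. Averaging over Bandwidths

Fix $b=42$, a value convenient for Proposition 2. For an exponent $q\in[1,2]$, define
$$Z_x(t)=\sum_je^{-t\rho_j(x)^q},\qquad H_x(t)=\log\frac{Z_x(t)}{Z_x(bt)}\ge0.$$
The increment $H_x(t)$ measures how many neighbors are lost when the kernel is narrowed. Since $e^{-t\rho(x)^q}\le Z_x(t)\le N$, telescoping gives
$$\sum_{i\ge0}H_x(b^{-i}t)\le(1+b)\log N\qquad\text{whenever }t\rho(x)^q\le\log N.\tag{4}$$

Call a family of maps $F_t\colon\mathbb R^d\to Y$, $t>0$, *$(q,\gamma,A)$-admissible* if
$$|\nabla F_t|(x)\le A(1+H_x(t))^\gamma,\qquad\|F_t(x)-f_{o(x)}\|_Y\le A\left(\frac{\log N}{t}\right)^{1/q}\tag{5}$$
whenever $t\rho(x)^q\le\log N$.

**Lemma 3.** *Let $(F_t)$ be $(q,\gamma,A)$-admissible with $0\le\gamma\le1/2$. Put*
$$\Lambda=\max\{1,\gamma\log_b\log N\},\qquad\tau(x)=\log_b\frac{\log N}{\rho(x)^q}.$$
*Define $F(x_j)=f_j$ and, at all other points,*
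$$F(x)=\frac1\Lambda\int_{\tau(x)-\Lambda}^{\tau(x)}F_{b^{\lfloor s\rfloor}}(x)\,ds.$$
*Then $\operatorname{Lip}(F)\le CAm^\gamma$.*

A single increment can have order $\log N$. By (4), the average of $\Lambda$ consecutive increments is only $O(\log N/\Lambda)$.

### 3.3. Solving the Single-Bandwidth Problems

For an arbitrary norm, we perturb the kernel weights by Gaussian noise whose correlations follow the values being interpolated.

**Proposition 1.** *Let $q=2/\kappa$, let $G$ be a standard Gaussian vector, and set*
$$w_j(x,G)=\frac{\exp\big(\sqrt t\,\langle G,v_j\rangle-4t\rho_j(x)^q\big)}{\sum_i\exp\big(\sqrt t\,\langle G,v_i\rangle-4t\rho_i(x)^q\big)}.$$
*For every norm, the maps $F_t(x)=T\big(E\sum_jw_j(x,G)v_j\big)$ are $(q,1/2,C)$-admissible.*

For measures $\mu_j$ feasible in (2) with $K>0$, this gives an explicit rule at each new input $x$:

1. Draw $s$ uniformly from $[\tau(x)-\Lambda,\tau(x)]$, using $q=1$ and $\gamma=1/2$. Set $t=b^{\lfloor s\rfloor}$.
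2. Draw a centered Gaussian vector $(G_j)$ with $E(G_i-G_j)^2=\|\mu_i-\mu_j\|_{\rm TV}/K$. Select index $j$ with probability proportional to $\exp(\sqrt t\,G_j-4t\|x-x_j\|)$.
3. Perform step 2 three times independently, and take the pointwise median of the three selected densities.
4. Average over all of these choices, and apply $\mathcal R$.

The intermediate $\ell_p$-norms permit smaller slopes.

**Proposition 2.** *For the $\ell_p$-norm with $1<p<2$, there is a $(p,\,1/p-1/2,\,C_p)$-admissible family with values in the closed convex hull of $T(V)$.*

**Proposition 3.** *For $2\le p<\infty$ and every target $Y$, it holds that $e_N(p,Y)\le C\sqrt p$.*

## 4. Lower-Bounding the Interpolation Loss

One construction serves all three targets. Like that of Johnson & Lindenstrauss (1984), it discretizes a linear map that has no good linear extension.

**Proposition 4.** *There is a universal integer $C_0$ with the following property. For all integers $k\ge1$, all $p\in[1,2]$, and every target $Y$, there is a nonconstant map from $(24k+25)^k$ points of $\ell_p^{C_0k}$ into $Y$ such that every extension increases its Lipschitz constant by a factor of at least $k^{1/p-1/2}/(18C_0)$.*

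A budget of $N$ points allows $k\asymp m$, which matches the bounds of Section 3.

## 5. Applications

The first consequence is that the finitely constrained program (2) approximates the infinite one.

**Corollary 1.** *Let $e>e_N(\|\cdot\|,\mathcal P(X))$. Every feasible point of (2) extends to a scheme for which (1) holds at all inputs, with $eK$ in place of $K$. Moreover,*
$$\frac1e\sup_K\hat q(K)\le\sup_K\hat p(K)\le\sup_K\hat q(K).$$
*One may take $e=C$ for Euclidean attacks, and $e=C\sqrt{\min\{d,m\}}$ for any norm.*

The second concerns a problem of Moitra (2009). Consider a weighted graph with $k$ terminals. For a set $S$ of terminals, let $h(S)$ be the minimum weight of a cut separating $S$ from the other terminals. A *vertex cut sparsifier of quality $Q$* is a weighted graph on the terminals alone in which each cut $S$ has weight in $[h(S),Qh(S)]$. Let $Q_k$ be the best quality achievable for all graphs with $k$ terminals.

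Makarychev & Makarychev (2016) prove that $Q_k$ equals the $k$-point extension constant from $\ell_1$ to $\ell_1$, which is $e_k(1,\ell_1)$ in our notation. The published bounds are $\Omega(\sqrt{\log k}/\log\log k)$ and $O(\log k/\log\log k)$. They also show that a positive answer to Ball's question gives $\widetilde O(\sqrt{\log k})$. Theorem 2 with $p=1$ improves all three bounds.

**Corollary 2.** $Q_k\asymp\sqrt{\log k/\log\log k}$.

## 6. Conclusions and Future Work

We have determined the cost of interpolating smoothing measures for every $\ell_p$-norm and in the worst case over all norms. The same argument gives the sharp order in the Johnson–Lindenstrauss and Marcus–Pisier extension theorems and for vertex cut sparsifiers.

The constants have not been optimized, and the rule has not been tested numerically. The lower bounds concern interpolation of prescribed measures, so the gap in Corollary 1 may be smaller for a given base classifier. Two questions remain open: whether that gap can be as large as the interpolation loss, and whether the sparsifiers of Corollary 2 can be found in polynomial time.

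## References

Anderson, B. G., Pfrommer, S., and Sojoudi, S. Towards optimal randomized smoothing: A semi-infinite linear programming approach. *ICML Workshop on Formal Verification of Machine Learning*, 2022.

Ball, K. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 2, 1992.

Cohen, J., Rosenfeld, E., and Kolter, Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

Fakcharoenphol, J., Harrelson, C., Rao, S., and Talwar, K. An improved approximation algorithm for the 0-extension problem. *SODA*, 2003.

Johnson, W. B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

Lee, J. R. and Naor, A. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160, 2005.

Makarychev, K. and Makarychev, Y. Metric extension operators, vertex sparsifiers and Lipschitz extendability. *Israel Journal of Mathematics*, 212, 2016.

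Marcus, M. B. and Pisier, G. Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes. *Acta Mathematica*, 152, 1984.

Mendel, M. A simple proof of the Johnson–Lindenstrauss extension theorem. *American Mathematical Monthly*, 126, 2019.

Moitra, A. Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size. *FOCS*, 2009.

Naor, A., Peres, Y., Schramm, O., and Sheffield, S. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134, 2006.

Naor, A. and Rabani, Y. On Lipschitz extension from finite subsets. *Israel Journal of Mathematics*, 219, 2017.

OpenAI. Preprint on the metric Markov cotype of $\ell_1$, 2026. Cited from memory.

Shepard, D. A two-dimensional interpolation function for irregularly-spaced data. *ACM National Conference*, 1968.

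Súkeník, P., Kuvshinov, A., and Günnemann, S. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.

## A. Supplementary Materials for Section 3 (Upper-Bounding the Interpolation Loss)

**Proof of Lemma 1.** The map takes values in $\mathcal P(X)$ and fixes it. Let $\nu,\nu'$ have masses $a,a'$, so that $|a-a'|\le\|\nu-\nu'\|_{\rm TV}$. If $a,a'\le1$, the bound follows from the triangle inequality. If $a,a'\ge1$, then
$$\|\nu/a-\nu'/a'\|_{\rm TV}\le\frac{\|\nu-\nu'\|_{\rm TV}+|a-a'|}{a}\le2\|\nu-\nu'\|_{\rm TV}.$$
Otherwise, split the segment from $\nu$ to $\nu'$ at its point of mass one. ∎

**Proof of Lemma 2.** For Hilbert space, take $v_j=f_j$ and let $T$ be the identity.

For $Y=L_1(\sigma)$, let $\underline f=\min_jf_j$ and
$$v_j(\omega,s)=\mathbf 1\{\underline f(\omega)<s\le f_j(\omega)\}\in L_2(\sigma\otimes ds).$$
Then $|v_i-v_j|^2=\|f_i-f_j\|_1$. With $\varphi(a)=3a^2-2a^3$, define
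$$T(c)(\omega)=\underline f(\omega)+\int\varphi(c(\omega,s))\,ds,$$
so that $T(v_j)=f_j$.

For $a\in[0,1]$ and $z\in\{0,1\}$, we have $0\le\varphi'(a)=6a(1-a)\le6|a-z|$. Hence
$$|\varphi(a)-\varphi(a')|\le3(|a-z|+|a'-z|)\,|a-a'|.$$
Take $z=v_j(\omega,s)$, integrate, and apply Cauchy–Schwarz:
$$\|T(c)-T(c')\|_1\le3(|c-v_j|+|c'-v_j|)\,|c-c'|.$$
This gives both parts of (3).

Finally, $\varphi(a)$ is the probability that at least two of three independent events of probability $a$ occur. A median of three numbers is at least $s$ exactly when at least two of them are. Integrating over $s$ proves the last assertion. ∎

**Proof of Lemma 3.** Write $F=\sum_ka_kF_{b^k}$, where $\Lambda a_k(x)$ is the length of $[k,k+1]\cap[\tau(x)-\Lambda,\tau(x)]$. These weights satisfy
$$\sum_ka_k=1,\qquad a_k\le\frac1\Lambda,\qquad\sum_k|a_k(x')-a_k(x)|\le\frac{2|\tau(x')-\tau(x)|}\Lambda.$$

Fix $x$ outside the data. Near $x$, only indices $k\in[\tau(x)-\Lambda-1,\tau(x)]$ contribute. For these indices, (5) applies at $x$ and gives
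$$\|F_{b^k}(x)-f_o\|_Y\le Ab^{\Lambda+1}\rho(x).\tag{6}$$
Since $x$ is arbitrary, this shows that $F$ is continuous at the data points.

Next, decompose
$$F(x')-F(x)=\sum_ka_k(x')\big(F_{b^k}(x')-F_{b^k}(x)\big)+\sum_k\big(a_k(x')-a_k(x)\big)\big(F_{b^k}(x)-f_o\big).$$
For the first sum, use (5), concavity of $s\mapsto s^\gamma$, and (4). For the second, use (6) and $|\nabla\tau|\le q/(\rho\log b)\le1/\rho$. This yields
$$|\nabla F|(x)\le A\left(1+\frac{(1+b)\log N}\Lambda\right)^\gamma+\frac{2Ab^{\Lambda+1}}\Lambda.$$

We have $1\le\Lambda\le\log N$ and $b^\Lambda\le b(\log N)^\gamma$. The right side is therefore at most $CA(\log N/\Lambda)^\gamma$, which settles $\gamma=0$. For $\gamma>0$, use $\log N/\Lambda\le m\log b/\gamma$ and the boundedness of $(\log b/\gamma)^\gamma$ on $(0,1/2]$. ∎

**Proof of Proposition 1.** Put
$$P(x)=E\sum_jw_jv_j,\qquad D=E\sum_jw_j\rho_j^q.$$
Lemma 2 gives $|v_j-v_o|^2\le(2\rho_j)^q\le4\rho_j^q$. By convexity,
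$$|P(x)-v_o|\le2\sqrt D.\tag{7}$$

*Step 1: bounding $D$.* Consider the convex function
$$\Psi(s)=E\log\sum_j\exp\big(\sqrt t\,\langle G,v_j-v_o\rangle-s\rho_j^q\big),$$
which satisfies $\Psi'(4t)=-D$. Convexity of log-sum-exp in $G$ gives $\Psi(4t)\ge\log Z_x(4t)$. Concavity of the logarithm gives
$$\Psi(3t)\le\log\sum_j\exp\big(\tfrac t2|v_j-v_o|^2-3t\rho_j^q\big)\le\log Z_x(t).$$
Consequently,
$$tD\le\Psi(3t)-\Psi(4t)\le H_x(t).\tag{8}$$

*Step 2: bounding the slope.* Let
$$u(x,G)=\log\sum_j\exp\big(\sqrt t\,\langle G,v_j\rangle-4t\rho_j(x)^q\big).$$
Its gradient in $G$ is $\sqrt t\sum_jw_jv_j$. Gaussian integration by parts therefore gives $P(x)=t^{-1/2}E[Gu(x,G)]$. The coordinates of $G$ are orthonormal in $L_2$, so Bessel's inequality yields
$$|P(x')-P(x)|\le t^{-1/2}\big(E|u(x',G)-u(x,G)|^2\big)^{1/2}.$$

Each $\rho_j$ is $1$-Lipschitz. Thus the slope of $u(\cdot,G)$ is at most $4qt\sum_jw_j\rho_j^{q-1}$, and its difference quotients near $x$ are bounded uniformly in $G$. By the reverse Fatou lemma and Jensen's inequality,
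$$|\nabla P|(x)\le\begin{cases}8\sqrt{tD},&q=2,\\4\sqrt t,&q=1.\end{cases}$$

In both cases, (3), (7), and (8) give
$$|\nabla F_t|(x)\le48\sqrt{H_x(t)},\qquad\|F_t(x)-f_o\|_Y\le12\big(H_x(t)/t\big)^{1/q}.$$
Together with (4), these imply (5). ∎

**Proof of Proposition 2.** Put $\gamma=1/p-1/2$ and $\theta=\kappa p$, so that $\theta>1$ and $\theta\ne2$. We may assume that the $v_j$ are not all equal.

*Step 1: a random feature map.* Let $\{(i_k,s_k)\}$ be a Poisson process on $\{1,\dots,d\}\times(0,\infty)$, with intensity $\iota_pt\,s^{-1-p}ds$ on each copy of $(0,\infty)$. Choose $\iota_p$ so that
$$\iota_p\int_0^\infty\sin^2(s/2)\,s^{-1-p}\,ds=6.$$
Since $p<2$, we have $\sum_ks_k^2<\infty$ almost surely. Define the $\ell_2$-valued map
$$\Xi(x)=\tfrac12\big(\cos(s_kx_{(i_k)})-1,\ \sin(s_kx_{(i_k)})\big)_k,$$
where $x_{(i)}$ is the $i$th coordinate of $x$. Set $\xi_j=\Xi(x_j)$ and $\psi_j=|\Xi(x)-\xi_j|^2$.

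Each $\psi_j$ is a Poisson sum of terms in $[0,1]$, with mean $6t\rho_j^p$. For $a\in[0,1]$, we have $1-e^{-a}\ge a/2$ and $e^{2a}-1\le7a$. The exponential formula for Poisson sums then gives, for every deterministic probability vector $\pi$,
$$Ee^{-\psi_j}\le e^{-3t\rho_j^p},\qquad E\exp\Big(2\sum_j\pi_j\psi_j\Big)\le\exp\Big(42t\sum_j\pi_j\rho_j^p\Big).\tag{9}$$

For $z\in\mathbb R^d$, the path $s\mapsto\Xi(x+sz)$ is Lipschitz with constant
$$W(z)=\tfrac12\Big(\sum_ks_k^2z_{(i_k)}^2\Big)^{1/2}.$$
The exponential formula also gives $Ee^{-\lambda W(z)^2}=\exp(-C_pt\lambda^{p/2}\|z\|^p)$. Thus $W(z)^2$ is a positive $p/2$-stable variable, and has finite moments of all orders below $p/2$. By scaling,
$$\|W(z)\|_{L_{(1+p)/2}}\le C_pt^{1/p}\|z\|.\tag{10}$$

*Step 2: a saddle point.* For a probability vector $w$ and $c\in V$, write
$$\bar\xi_w=\sum_jw_j\xi_j,\qquad U_w(c)=\sum_jw_j|c-v_j|^\theta.$$
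For $\xi\in\ell_2$, define
$$\mathcal L_\xi(w,c)=|\xi-\bar\xi_w|^2+\sum_jw_j|\xi-\xi_j|^2+\sum_jw_j\log w_j-\frac t4U_w(c).$$
This function is continuous, strictly convex in $w$, and strictly concave in $c$, on compact convex sets. It has a unique saddle point $(w,c)$, and the entropy term forces every $w_j>0$. By uniqueness and compactness, the saddle point depends continuously on $\xi$ and the $\xi_j$. We set
$$F_t(x)=E\,T\big(c(\Xi(x))\big).$$

*Step 3: stability.* Let $(w,c)$ and $(w',c')$ be the saddle points at $\xi$ and $\xi'$, and put $\Delta=\bar\xi_{w'}-\bar\xi_w$. As a function of its first argument, $\mathcal L_\xi$ is $|\bar\xi_w|^2$ plus a convex function. Hence
$$\mathcal L_\xi(w',c)-\mathcal L_\xi(w,c')\ge|\Delta|^2+\frac t4\big(U_w(c')-U_w(c)\big).$$
The saddle inequalities at $\xi'$ give $\mathcal L_{\xi'}(w',c)-\mathcal L_{\xi'}(w,c')\le0$. The only term coupling $\xi$ to $(w,c)$ is $-4\langle\xi,\bar\xi_w\rangle$. Subtracting, we obtain
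$$\frac t4\big(U_w(c')-U_w(c)\big)\le4\langle\xi'-\xi,\Delta\rangle-|\Delta|^2\le4|\xi'-\xi|^2.\tag{11}$$

Define the power mean
$$\delta=\Big(\sum_jw_j|c-v_j|^{\theta-2}\Big)^{1/(\theta-2)},$$
with $\delta=0$ if $\theta<2$ and $c$ equals some $v_j$. Then $\min_j|c-v_j|\le\delta\le U_w(c)^{1/\theta}$, and $\delta>0$ when $\theta>2$.

The function $|y|^\theta$ has an absolutely continuous derivative along lines. Its Hessian at $y\ne0$ is at least $(p-1)|y|^{\theta-2}I$. Since $c$ minimizes $U_w$ on $V$, Taylor's formula gives
$$\liminf_{c'\to c}\frac{U_w(c')-U_w(c)}{|c'-c|^2}\ge\frac{p-1}2\,\delta^{\theta-2},$$
where the right side may be infinite. By (11), the slope of $\xi\mapsto c(\xi)$ is at most $C_pt^{-1/2}\delta^{1-\theta/2}$. Applying (3), we conclude that
$$|\nabla(T\circ c)|(\xi)\le C_pt^{-1/2}\delta^{\kappa-\theta/2}\le C_pt^{-1/2}U_w(c)^\gamma.\tag{12}$$

*Step 4: locality.* Take $\xi=\Xi(x)$, and define the random variable $D(x)=\sum_jw_j\rho_j^p$. Then
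$$U_w(c)\le U_w(v_o)\le\sum_jw_j(2\rho_j)^p\le4D.\tag{13}$$
Let $\pi_j=e^{-42t\rho_j^p}/Z_x(42t)$. The inequality $\mathcal L_\xi(w,c)\le\mathcal L_\xi(\pi,c)$, together with (13) and $|\xi-\bar\xi_\pi|^2\le\sum_j\pi_j\psi_j$, gives
$$\sum_jw_j(\psi_j+\log w_j)-tD\le\sum_j\pi_j(2\psi_j+\log\pi_j)=:S_1.$$
The Gibbs variational inequality gives
$$2tD-\sum_jw_j(\psi_j+\log w_j)\le\log\sum_je^{2t\rho_j^p-\psi_j}=:S_2.$$
Adding these shows that $tD\le S_1+S_2$.

By (9), $Ee^{S_1}\le1/Z_x(42t)$ and $Ee^{S_2}\le Z_x(t)$. Cauchy–Schwarz yields $Ee^{tD/2}\le e^{H_x(t)/2}$, so
$$\Pr\big(tD>H_x(t)+s\big)\le e^{-s/2}\qquad\text{for all }s\ge0.\tag{14}$$
In particular, each $L_a$ norm of $tD$, for $1\le a<\infty$, is at most $1+H_x(t)$ times a constant depending only on $a$.

*Step 5: averaging.* Integrate (12) along the segment from $x$ to $x+z$, use (13), and take expectations:
$$\|F_t(x+z)-F_t(x)\|_Y\le C_pt^{-1/p}\int_0^1E\big[W(z)\,(tD(x+sz))^\gamma\big]\,ds.$$
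By Hölder's inequality, (10), and (14), this is at most
$$C_p\|z\|\int_0^1(1+H_{x+sz}(t))^\gamma\,ds.$$
Continuity of $H$ in $x$ gives the first part of (5).

Minkowski's inequality and (13) give $|c-v_o|\le2(4D)^{1/\theta}$. Hence $\|T(c)-f_o\|_Y\le CD^{1/p}$ by (3). Taking expectations and using (14) and (4) gives the second part of (5). ∎

**Proof of Proposition 3.** We follow the duality argument of Ball (1992). It uses the following theorem of Naor et al. (2006). With $M=4\sqrt{p-1}$, every stationary reversible Markov chain $(\zeta_n)$ on a finite subset of $\ell_p$ satisfies
$$E\|\zeta_n-\zeta_0\|^2\le M^2n\,E\|\zeta_1-\zeta_0\|^2.\tag{15}$$

First let $\kappa=2$, and write $\tilde v_x=v_{o(x)}$. We claim that for each $\eta>0$ there is a map $P\colon\mathbb R^d\to V$ with
$$|P_x-P_{x'}|^2\le\frac{M^2}\eta\|x-x'\|^2,\qquad|P_x-\tilde v_x|^2\le\eta+\rho(x).\tag{16}$$
By compactness of $V^{\mathbb R^d}$, it suffices to consider finitely many inputs. The constraints are convex, so by separation it suffices to satisfy each positively weighted sum of them. Give the first constraints symmetric weights $\alpha_{xx'}/2$ and the second weights $\pi_x$, normalized so that $\sum_x\pi_x=1$.

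Define
$$(\mathcal GP)_x=\pi_x^{-1}\sum_{x'}\alpha_{xx'}(P_x-P_{x'}),\qquad R=(I+\mathcal G)^{-1}.$$
For large $\lambda$, we can write $\mathcal G=\lambda(I-\Pi)$, where $\Pi$ is stochastic and reversible with respect to $\pi$. Then $R$ is the average of $\Pi^n$ over a geometric variable $n$ of mean $\lambda$. By (15),
$$\sum_{x,x'}\pi_xR_{xx'}\|x-x'\|^2\le M^2\sum_{x,x'}\alpha_{xx'}\|x-x'\|^2.\tag{17}$$

Choose $P=R\tilde v$, which takes values in $V$ and satisfies $\mathcal GP=\tilde v-P$. The weighted sum of the left sides of (16) is
$$\langle P,\mathcal GP\rangle_\pi+|P-\tilde v|_\pi^2=\langle\tilde v,\tilde v-R\tilde v\rangle_\pi=\frac12\sum_{x,x'}\pi_xR_{xx'}|\tilde v_x-\tilde v_{x'}|^2.$$
Moreover,
$$|\tilde v_x-\tilde v_{x'}|^2\le\rho(x)+\rho(x')+\|x-x'\|\le\rho(x)+\rho(x')+\eta+\frac{\|x-x'\|^2}\eta.$$
Together with (17), this bounds that sum by the weighted sum of the right sides of (16), proving the claim.

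Take $\eta=\log N/t$ and $F_t=T\circ P$. By (3) and (16), this family is $(1,0,9M)$-admissible. Lemma 3 proves the result for $L_1$. The extension preserves nonnegativity by Lemma 2, so Lemma 1 proves it for $\mathcal P(X)$.

For $\kappa=1$, use instead $|\tilde v_x-\tilde v_{x'}|^2\le3(\rho(x)^2+\rho(x')^2+\|x-x'\|^2)$. The same argument gives a $\sqrt3M$-Lipschitz map $P$ with $|P_x-\tilde v_x|^2\le3\rho(x)^2$. This map is already an extension. ∎

## B. Supplementary Materials for Section 4 (Lower-Bounding the Interpolation Loss)

**Proof of Proposition 4.** *Step 1: the inputs.* For $d=C_0k$ with $C_0$ large enough, there is a matrix $B\in\{\pm1\}^{d\times k}$ such that
$$\frac1d\|Bz\|_1\ge\frac{|z|}3\qquad\text{for all }z\in\mathbb R^k.\tag{18}$$
To see this, choose the entries independently and uniformly. For a unit vector $z$, the variables $|(Bz)_i|$ are independent and uniformly subgaussian. Their mean lies in $[1/\sqrt2,1]$ by Khintchine's inequality, so their average lies in $[1/2,3/2]$ except with probability $2e^{-d/C}$. Take a union bound over a $1/10$-net of the sphere of size at most $21^k$. On the whole sphere, the average is then at most $5/3$, and hence at least $1/2-1/6$.

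Rescale the norm to $\|x\|=d^{-1/p}\|x\|_p$, so that $|z|/3\le\|Bz\|\le\|z\|_1$. The data points are $Bz$, where $z$ ranges over the grid $\{0,1/Q,\dots,1\}^k$ with $Q=24(k+1)$.

*Step 2: the values.* For $\mathcal P(X)$ or $L_1$, choose $2k$ disjoint sets of finite positive measure. Let $\nu_l^+$ and $\nu_l^-$, for $l\le k$, be the uniform distributions on them, and put
$$f(Bz)=\frac1k\sum_{l=1}^k\big(z_l\nu_l^++(1-z_l)\nu_l^-\big).$$
For Hilbert space, put $f(Bz)=z/\sqrt k$. In every case, (18) gives $\operatorname{Lip}(f)\le6/\sqrt k$.

A $K'$-Lipschitz extension of $f$ yields a $K'$-Lipschitz map $\phi\colon\mathbb R^d\to\ell_1^k$ with $\phi(Bz)=z/k$ on the grid. In the first two cases, record the masses of the sets carrying the $\nu_l^+$. In the Hilbert case, project onto $\mathbb R^k$ and divide by $\sqrt k$.

*Step 3: the obstruction.* We show that $K'\ge d^{1/p-1}/3$, and may assume $K'\le1$. Rounding to the grid gives
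$$\|\phi(Bz)-z/k\|_1\le\frac{k+1}Q=\frac1{24}\qquad\text{for all }z\in[0,1]^k.$$
After mollifying, we may assume that $\phi$ is smooth and $K'$-Lipschitz, with this error at most $1/12$.

The entries of $B$ are signs, and each coordinate vector has norm $d^{-1/p}$. Therefore
$$\sum_l\left|\frac{\partial}{\partial z_l}\phi_l(Bz)\right|\le\sum_{i=1}^d\|\partial_i\phi(Bz)\|_1\le K'd^{1-1/p}.$$
Since $\int_0^1s(2s-1)\,ds=1/6$, integration by parts over $[0,1]^k$ gives
$$\frac16-\frac1{12}\le\sum_l\int(2z_l-1)\phi_l(Bz)\,dz=\sum_l\int z_l(1-z_l)\frac{\partial}{\partial z_l}\phi_l(Bz)\,dz\le\frac{K'd^{1-1/p}}4.$$
This is the claimed bound on $K'$. Dividing it by $6/\sqrt k$ completes the proof. ∎

**Proof of Theorems 1 and 2.** *Upper bounds.* For the two linear targets, Lemma 3 and Proposition 1 give $C\sqrt m$ in every norm. Lemma 3 and Proposition 2 give $C_pm^{1/p-1/2}$ for $1<p<2$. In $L_1$, these extensions are averages of medians and so preserve nonnegativity. Lemma 1 therefore transfers both bounds to $\mathcal P(X)$.

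Proposition 3 gives $C\sqrt p$ for $2\le p<\infty$. Its case $p=2$ also gives $C\sqrt d$ in every norm, because John's theorem places each norm within a factor $\sqrt d$ of a Euclidean one.

For a general metric space, the map $x\mapsto(\operatorname{dist}(x,x_j))_j\in\ell_\infty^N$ is $1$-Lipschitz and is isometric on the data. Compose it with an extension defined on $\ell_\infty^N$.

*Lower bounds.* The loss is always at least one, so we may assume that the claimed order exceeds a large constant. For $1\le p\le2$, apply Proposition 4 with $k$ a small multiple of $m$. For $\ell_1^d$, take $k$ to be a small multiple of $\min\{d,m\}$ and use a coordinate subspace.

For $2\le p\le\infty$, take the $\ell_1$ example with $k$ a small multiple of $\min\{p,m\}$, so that its dimension $d$ is at most $p$. The map $x\mapsto(\langle\varepsilon,x\rangle)_{\varepsilon\in\{\pm1\}^d}$ embeds $\ell_1^d$ into $\ell_p^{2^d}$ with distortion at most $2^{d/p}\le2$. The loss in $\ell_p$ is therefore at least $\sqrt k/(36C_0)$. ∎

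## C. Supplementary Materials for Section 5 (Applications)

**Proof of Corollary 1.** Restricting a scheme to the data gives $\hat p(K)\le\hat q(K)$. Conversely, a feasible point of (2) has an $eK$-Lipschitz extension, to which (1) applies. The extension leaves each $g^\mu_{y_j}(x_j)$ unchanged, so
$$\hat p(eK)\ge\frac{L+K}{L+eK}\,\hat q(K).$$
The right side is at least $\hat q(K)/e$ whenever $\hat q(K)\ge0$. Letting $K\to\infty$ shows that both suprema are nonnegative, and the stated inequalities follow. The values of $e$ come from Theorems 1 and 2. ∎
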